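\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prelemma}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\Pd}{P_{\mathrm{diag}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\VR}{\widehat V_{\mathrm{Riesz}}}

\title{The Iterated Wild Bootstrap with Many Controls:\\
When Does It Undo Projection Spillovers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With many controls, residualization moves covariance across clusters. The Riesz variance estimator undoes this by inverting a linear operator. One round of the wild cluster bootstrap applies the same operator. This paper asks whether iterating the bootstrap performs the inversion.

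For bootstrap tests, it need not. We derive the asymptotic size of the $k$-fold wild cluster bootstrap for every $k$. As $k\to\infty$, this size tends to the nominal level if and only if an entire function, determined by the design and the error covariance, has no zero in the open right half-plane. With Gaussian controls making up any positive fraction of the sample size, this happens exactly when the design effect is at most two. Above two, the size has both $0$ and $1$ as limit points.

Iterated bootstrap bias correction, in contrast, converges to the Riesz estimator whenever that estimator exists. When cluster leverages are bounded below one half, a randomized version reproduces it, at the scale of its sampling error, with $O(\bar N\log n)$ regressions, where $\bar N$ is the largest cluster size.
\end{abstract}

\section{Introduction}

When the number of controls is proportional to the sample size, cluster-robust standard errors are generally inconsistent, because each residual mixes the errors of many clusters. Chen (2026a) calls this mixing \emph{projection spillover}. That paper describes it by an operator $\mathcal A$ from error covariances to residual moments and removes it by solving a linear inverse problem. The resulting Riesz estimator belongs to the minimum-norm tradition of Hartley, Rao and Kiefer (1969), Rao (1970), and Cattaneo, Jansson and Newey (2018). Chen (2026b) shows that the within-cluster residual moments are governed by the Gram operator $\mathcal A^*\mathcal A$. Jing and Mikusheva (2026) treat multi-way clustering and solve the Gram system by conjugate gradients.

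Applied researchers who distrust their standard errors more often turn to the wild cluster bootstrap (Wu, 1986; Cameron, Gelbach and Miller, 2008). Its standard theory requires the controls to be a vanishing fraction of the sample (Mammen, 1993; Djogbenou, MacKinnon and Nielsen, 2019). In the proportional regime, El Karoui and Purdom (2018) show that the residual and pairs bootstraps fail. Richard (2014) proves validity of bootstrap $F$ tests under i.i.d.\ errors and reports good simulation results for the wild bootstrap. Li (2025) obtains a valid wild bootstrap by building an external variance correction into it.

The bootstrap has its own remedy for error, which is iteration. In regular problems each round of prepivoting raises the order of accuracy (Beran, 1988; Hall and Martin, 1988), and prepivoting can repair a bootstrap that is invalid at first order (Cavaliere et al., 2024). There is a specific reason to hope that it works here: as a map on covariances, the wild cluster bootstrap is exactly $\mathcal A^*\mathcal A$. This paper asks whether iterating the bootstrap solves the Riesz inverse problem.

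\paragraph{Contributions.}
\textit{First}, we obtain the asymptotic size of the wild cluster bootstrap-$t$ and of all its iterates, without requiring leverage to vanish (Theorem~\ref{thm:size}). To our knowledge this is new even for the ordinary bootstrap. If the largest cluster leverage is $h$, the size error after $k$ rounds is $O(h^{k+1})$.

\textit{Second}, and mainly, we give a necessary and sufficient condition for the iteration to converge, with its exact rate exponent (Theorem~\ref{thm:zeros}). The condition can fail in arbitrarily well-conditioned designs. With Gaussian controls or balanced fixed effects, it says that the design effect is at most two (Theorem~\ref{thm:two}).

\textit{Third}, we show that additive iteration does solve the inverse problem, at low cost (Theorem~\ref{thm:add}). The algorithm of Jing and Mikusheva (2026) uses $2n$ regressions per iteration and stores $n\times n$ matrices. For one-way clusters with leverage below one half, ours uses $O(\bar N\log n)$ regressions in total and $O(n\bar N)$ storage.

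Several ingredients are borrowed. Cribari-Neto, Ferrari and Cordeiro (2000) iterate an analytic bias correction of White's estimator. Alternating sums along a bootstrap chain are used by Koltchinskii (2021), and single draws at deeper bootstrap levels by Davidson and MacKinnon (2007). Jiao, Han and Weissman (2018) show that iterated bias correction can diverge in a binomial model at fixed sample size. Random probing of diagonals appears in Bekas, Kokiopoulou and Saad (2007) and, for leverages, in Kline, Saggio and S{\o}lvsten (2020). Our analysis of high-order differences uses N\"orlund--Rice integrals (Flajolet and Sedgewick, 1995), and the link between such differences and zero-free half-planes resembles the criterion of B\'aez-Duarte (2005) for the Riemann hypothesis.

\paragraph{Organization.}
Section~\ref{sec:mot} gives intuition and Section~\ref{sec:model} the model. Section~\ref{sec:rep} defines the iterated test and Section~\ref{sec:est} the additive estimators. Section~\ref{sec:theory} states the general results, and Section~\ref{sec:two} derives the threshold. Proofs are in the Appendix.

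\section{Motivation}\label{sec:mot}

Let $V_0$ be the variance of the OLS estimator. Let $V_1$ be its variance in the bootstrap world, $V_2$ its variance in the double-bootstrap world, and so on. Each world is built from the residuals of the previous one, so with many controls these numbers differ at first order. Resampling reveals $V_1,V_2,\ldots$, and the task is to extrapolate back to $V_0$.

The conventional cluster-robust test uses $V_1$. The bootstrap-$t$ finds that this test understates the variance in the bootstrap world by the factor $V_1/V_2$, and applies that factor to the data. The next round corrects the correction. The implied variances are
\[
V_1,\qquad V_1^2/V_2,\qquad V_1^3V_3/V_2^3,\qquad\ldots,
\]
whereas bootstrap bias correction of the variance estimator produces
\[
V_1,\qquad 2V_1-V_2,\qquad 3V_1-3V_2+V_3,\qquad\ldots.
\]
Both are polynomial extrapolations, the first of $\log V_j$ and the second of $V_j$. As a function of $j$, $V_j$ is a mixture of exponentials and extends to the whole complex plane. Its logarithm is singular wherever that extension vanishes. These complex zeros determine whether the iterated test converges.

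\section{Econometric Model}\label{sec:model}

We use the model of Chen (2026a),
\[
Y_g=X_g\beta+W_g\gamma+U_g,\qquad g=1,\ldots,G.
\]
Cluster $g$ has $N_g$ observations, $n=\sum_gN_g$, and $\bar N=\max_gN_g$. The design $[X,W]$ has full column rank and is conditioned on throughout. Its residual-maker is $M=I-H$, and $\widehat U=MU$. The error covariance $\Sigma$ is block diagonal. For a contrast $a\ne0$, write $a'(\widehat\beta-\beta)=v'U$, and scale $a$ so that $\|v\|=1$. The target variance is $V=v'\Sigma v$.

Let $\mathcal H$ be the space of symmetric block-diagonal matrices, with $\langle A,B\rangle=\tr(AB)$. Let $\Pd$ set off-diagonal blocks to zero. Define
\[
\mathcal A\Delta=M\Delta M,\qquad
\B\Delta=\mathcal A^*\mathcal A\Delta=\Pd(M\Delta M),\qquad
R=\Pd(vv'),\qquad \widehat C=\Pd(\widehat U\widehat U').
\]
Then $V=\langle R,\Sigma\rangle$. The operator $\B$ is self-adjoint on $\mathcal H$, has spectrum in $[0,1]$, and does not increase $\|\cdot\|_{\op}$.

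The Riesz estimator exists when $R\in\mathrm{range}(\mathcal A^*)=\mathrm{range}(\B)$. The minimum-norm solution of $\mathcal A^*D=R$ is then $D^\star=\mathcal A\B^+R$, and
\[
\VR=\widehat U'D^\star\widehat U=\langle\B^+R,\widehat C\rangle,
\qquad \|D^\star\|_F^2=\langle R,\B^+R\rangle .
\]
Call the design \emph{$\lambda_0$-stable} if $R\in\mathrm{range}(\B)$ and all nonzero eigenvalues of $\B$ are at least $\lambda_0>0$. With $\lambda_0$ free of $n$, this is Assumption~5 of Chen (2026a).

\section{The Bootstrap Representation of the Riesz Operator}\label{sec:rep}

Let $\mathcal E,\mathcal E_1,\mathcal E_2,\ldots$ be independent diagonal matrices, independent of $U$, that multiply each cluster by its own Rademacher sign. The errors in the successive bootstrap worlds are
\[
U^{(0)}=U,\qquad U^{(j+1)}=\mathcal E_{j+1}MU^{(j)}.
\]
Put
\[
Z_j=v'U^{(j)},\qquad S_j=\sum_g\big(v_g'U^{(j)}_g\big)^2,\qquad
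V_{n,j}=\langle R,\B^j\Sigma\rangle .
\]
Thus $Z_j$ is the estimation error in world $j$, and $S_{j+1}$ is the conventional (CR0) variance estimate computed in that world.

\begin{lemma}[Bootstrap representation]\label{lem:rep}
For $j\ge1$, $\E[U^{(j)}U^{(j)\prime}\mid U]=\B^{j-1}\widehat C$. For $j\ge0$, $\E[U^{(j)}U^{(j)\prime}]=\B^j\Sigma$, and hence $\mathrm{Var}(Z_j)=\E S_j=V_{n,j}$.
\end{lemma}

Let $\Phi$ be the standard normal distribution function, $\Psi=2\Phi-1$, and $z_\alpha=\Psi^{-1}(1-\alpha)$ for a fixed level $\alpha\in(0,1)$.

\begin{definition}[Iterated wild cluster bootstrap]
Let $s(u)=\sum_g(v_g'[Mu]_g)^2$. Set $\pi_0(u)=\Psi(|v'u|/\sqrt{s(u)})$, with $\pi_0(u)=0$ if $s(u)=0$, and
\[
\pi_{k+1}(u)=\Pr\nolimits_{\mathcal E}\{\pi_k(\mathcal EMu)\le\pi_k(u)\}.
\]
The $k$-fold bootstrap test rejects when $\pi_k(U)>1-\alpha$.
\end{definition}

This is Beran's prepivoting. Since $\pi_k(U)$ depends only on $v'U$ and $\widehat U$, it can be computed under a null hypothesis about $a'\beta$. The case $k=0$ is the CR0 test, $k=1$ is the wild cluster bootstrap-$t$, and $k=2$ is the double bootstrap.

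\section{Feasible Estimation by Additive Iteration}\label{sec:est}

The simplest additive estimator follows a single bootstrap chain:
\begin{equation}\label{eq:chain}
\widehat V^{(K)}=\sum_{j=1}^K(-1)^{j+1}\binom KjS_j .
\end{equation}
It costs $K$ regressions, meaning $K$ applications of $M$ to a vector, and needs no leverages. Its binomial weights amplify simulation noise, however. The following version avoids this by simulating only the correction that remains at each step.

\paragraph{Algorithm 1 (restarted iteration).}
Set $\Delta_0=\widehat C$. For $k=0,\ldots,K-2$:
\begin{enumerate}[(1)]
\item Draw fresh independent $\zeta_1,\ldots,\zeta_m\sim\mathcal N(0,I_n)$.
\item Compute the residual vectors $p_l=M\Delta_k\zeta_l$ and $q_l=M\zeta_l$.
\item Set $\Delta_{k+1}=\Delta_k-\frac1{2m}\sum_{l=1}^m\Pd(p_lq_l'+q_lp_l')$.
\end{enumerate}
Return $\widetilde V^{(K,m)}=\sum_{k=0}^{K-1}v'\Delta_kv$.

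\medskip
The algorithm uses at most $2mK$ regressions. Apart from the regression routine, it stores $O(n\bar N)$ numbers.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Sampling and moments]\label{A1}
The $U_g$ are independent with mean zero. For a constant $\kappa$, $\E(c'U_g)^4\le\kappa^4$ for all $g$ and all unit vectors $c$.
\end{assumption}

\begin{assumption}[Cluster sizes]\label{A2}
$\delta_n^2:=\bar N\|R\|_F^2=\bar N\sum_g\|v_g\|^4\to0$.
\end{assumption}

\begin{assumption}[Limiting variances]\label{A3}
$V_{n,j}\to V_j>0$ for each $j\ge0$.
\end{assumption}

\begin{assumption}[Limiting stability]\label{A4}
There are $\lambda_0>0$ and a finite signed measure $\mu$ on $[\lambda_0,1]$ such that $V_j=\int\lambda^j\,d\mu(\lambda)$ for all $j\ge0$.
\end{assumption}

Assumption~\ref{A1} gives $\|\Sigma\|_{\op}\le\kappa^2$ and so $V_{n,j}\le\kappa^2$. With evenly spread weights, Assumption~\ref{A2} allows $\bar N=o(\sqrt n)$.

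Assumption~\ref{A3} holds along a subsequence if $\Sigma\succeq cI$ and $\sum_gv_g'M_{gg}v_g\ge c$ for some $c>0$. Indeed, $[\B^j\Sigma]_g\succeq cM_{gg}^{2j}$, so Jensen's inequality gives $V_{n,j}\ge c^{2j+1}$. Singular blocks $M_{gg}$ are allowed.

Assumption~\ref{A4} follows from Assumptions~\ref{A1} and~\ref{A3} when the design is $\lambda_0$-stable and $n\|R\|_F^2=O(1)$. In that case the spectral theorem expresses the $V_{n,j}$ as moments of a signed measure on $[\lambda_0,1]$. Its total variation is at most $\|R\|_F\|\Sigma\|_F=O(1)$, and $\mu$ is a weak limit point.

\subsection{Main Results}

Define
\[
e_k=\sum_{j=0}^k(-1)^j\binom kj\log V_j .
\]

\begin{theorem}[Size of the iterated bootstrap]\label{thm:size}
Suppose Assumptions~\ref{A1}--\ref{A3} hold.
\begin{enumerate}[(i)]
\item For each $k\ge0$, as $n\to\infty$,
\[
\Pr\{\pi_k(U)>1-\alpha\}\to\alpha_k:=2\Phi\big(-z_\alpha\exp(-e_{k+1}/2)\big).
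\]
\item Suppose also that $\max_g\|H_{gg}\|_{\op}\le h$ for all large $n$, where $h>0$. Let $C_0=12/\log\{1+V_0/(2\kappa^2)\}$. If $(k+1)C_0h\le1$, then
\[
|\alpha_k-\alpha|\le(k+1)!\,(C_0h)^{k+1}.
\]
\end{enumerate}
\end{theorem}

Each round therefore gains a power of leverage, but the constants in the bound grow factorially. Whether the sequence $\alpha_k$ converges is decided by the entire function
\[
F(z)=\int\lambda^z\,d\mu(\lambda)
\]
through the abscissa of its zeros,
\[
\vartheta=\sup\{\re z:F(z)=0\}\in[-\infty,\infty].
\]

\begin{theorem}[Convergence criterion]\label{thm:zeros}
Suppose Assumptions~\ref{A1}--\ref{A4} hold.
\begin{enumerate}[(i)]
\item $\alpha_k\to\alpha$ as $k\to\infty$ if and only if $F$ has no zero with positive real part.
\item If $\vartheta>0$, then $0$ or $1$ is a limit point of $(\alpha_k)$. If $0<\vartheta<\infty$ and $F(\vartheta)\ne0$, then both are.
\item $\displaystyle\limsup_{k\to\infty}\frac{\log|e_k|}{\log k}=\vartheta$.
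\end{enumerate}
\end{theorem}

The iteration thus cannot settle at an incorrect size in $(0,1)$. When it converges, it generally does so slowly. An entire function of exponential type with no zeros is an exponential, in which case $\alpha_1=\alpha$ already. In every other case, part~(iii) rules out convergence faster than a power of $k$.

\begin{remark}[Variants]
Theorems~\ref{thm:size} and~\ref{thm:zeros} are unchanged if resampling or studentization uses, in place of $M$, a nonrandom matrix $L$ with $\|L\|_{\op}=O(1)$ whose block rows satisfy $\max_g\|[L-M]_{g\cdot}\|_{\op}\to0$. This covers the bootstrap with the null imposed, for which $L=M+vv'$. Scalar corrections such as CR1 do not affect $\pi_k$ for $k\ge1$.
\end{remark}

The zeros of $F$ play no part in additive iteration.

\begin{theorem}[Additive iteration]\label{thm:add}
Suppose Assumption~\ref{A1} holds.
\begin{enumerate}[(i)]
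\item If the Riesz estimator exists, then at fixed $n$, as $K\to\infty$,
\[
\E[\widehat V^{(K)}\mid U]=\E[\widetilde V^{(K,m)}\mid U]\to\VR .
\]
\item Under Assumptions~\ref{A2}--\ref{A4}, $\widehat V^{(K)}\xrightarrow{p}V_0-\int(1-\lambda)^Kd\mu(\lambda)$ for fixed $K$. In any $\lambda_0$-stable design,
\[
\|\widehat V^{(K)}-V\|_{L^2}\le\kappa^2\big\{(1-\lambda_0)^K\sqrt n\,\|R\|_F+4(1+\sqrt3)^K\delta_n\big\}.
\]
\item Suppose $\max_g\|H_{gg}\|_{\op}\le h<1/2$, and let $\rho=h(3-2h)<1$. Then the Riesz estimator exists, and for $m\ge6\bar N/(1-\rho^2)$,
\[
\E\big(\widetilde V^{(K,m)}-\VR\big)^2\le
\kappa^4\bar N\left\{\frac{12\|D^\star\|_F^2}{m(1-\rho^2)}+\frac{3\rho^{2K}}{(1-\rho)^2}\right\}.
\]
\end{enumerate}
\end{theorem}

Consider stable designs with $\bar N$ and $n\|R\|_F^2$ bounded. By part~(ii), one chain of length $K\to\infty$ with $K\le\frac13\log n$ estimates $V$ consistently. Under Assumption~\ref{A3}, the resulting $t$-test is asymptotically exact, including where prepivoting diverges.

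To read part~(iii), note that $\|D^\star\|_F^2\ge\|R\|_F^2\ge1/G$. Hence, for fixed $h$ and $\varepsilon\in(0,1)$, a total of $O(\varepsilon^{-2}\bar N\log(n/\varepsilon))$ regressions brings the $L^2$ numerical error below $\varepsilon\kappa^2\|D^\star\|_F$. This is the scale of the sampling error: for Gaussian errors with $\Sigma\succeq cI$, the standard deviation of $\VR$ is at least $\sqrt2\,c\|D^\star\|_F$.

\section{A Sharp Threshold for the Design Effect}\label{sec:two}

We now compute $F$ in two designs with one regressor of interest $x$.

\paragraph{Design 1: Gaussian controls.}
The $n\times\ell$ matrix $W$ has i.i.d.\ standard normal entries and is independent of $U$, with $\ell/n\to h\in(0,1)$. Cluster sizes are bounded, $x$ is nonrandom, and $\max_g\|x_g\|/\|x\|\to0$. Suppose $\tr(\Sigma)/n\to\bar V>0$ and $x'\Sigma x/x'x\to\tau\bar V$. Put $\eta=\lambda=1-h$.

\paragraph{Design 2: Balanced fixed effects.}
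The controls are unit dummies in a panel with a fixed number $T\ge3$ of periods. Errors are independent and heteroskedastic, and each observation is its own cluster, as in Stock and Watson (2008). Let $\bar\Sigma$ replace each variance by its unit average. Suppose $\max_{i,t}|v_{it}|\to0$, $v'\Sigma v\to V_0>0$, and $v'\bar\Sigma v\to\bar V>0$. Put $\eta=1-1/T$ and $\lambda=(T-2)/(T-1)$.

\medskip
In both designs the \emph{design effect} is $d=V_0/\bar V$. It compares the true variance with the variance under uncorrelated errors whose variances have been averaged.

\begin{theorem}[Threshold]\label{thm:two}
Suppose Assumption~\ref{A1} holds. In Design~1 almost surely, and in Design~2, Assumptions~\ref{A2}--\ref{A4} hold with
\begin{equation}\label{eq:two}
F(z)=\bar V\,\eta^z\{1+(d-1)\lambda^z\}.
\end{equation}
In Design~1, $d=1+(1-h)(\tau-1)$. In both designs:
\begin{enumerate}[(i)]
\item If $d\le2$, then $\alpha_k\to\alpha$.
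\item If $d>2$, then $\liminf_k\alpha_k=0$ and $\limsup_k\alpha_k=1$.
\item The wild bootstrap-$t$ has asymptotic size
\[
\alpha_1=2\Phi\left(-z_\alpha\Big[1+\frac{(d-1)(1-\lambda)^2}{\{1+(d-1)\lambda\}^2}\Big]^{-1/2}\right)
\le2\Phi\left(-z_\alpha\frac{2\sqrt\lambda}{1+\lambda}\right).
\]
\end{enumerate}
\end{theorem}

Design effects above two are easy to produce. In Design~1, take clusters of size $N$, a cluster-level regressor, and errors with a common variance and intraclass correlation $\rho_u$. Then $\tau$ is the Moulton factor $1+(N-1)\rho_u$, and the iteration diverges exactly when
\[
(1-h)(N-1)\rho_u>1 .
\]
For $N=5$ and $\rho_u=0.6$, it diverges at every $h\in(0,7/12)$. In Design~2, treat each unit in one of ten periods, with staggered timing, and let treatment triple an otherwise constant variance. Then $d=7/3$.

Leverage adjustments do not help. In both designs $M_{gg}=\eta I+o(1)$ uniformly in $g$. The CR2 and CR3 transformations are therefore scalar multiples of matrices covered by the remark in Section~\ref{sec:theory}.

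Part~(iii) is more favorable to current practice. The ordinary bootstrap is asymptotically exact only if $d=1$. Yet in Design~1 with $h\le1/2$, a nominal 5\% test has asymptotic size below 6.5\% for every $d$.

\section{Conclusion}

The wild cluster bootstrap applies the operator that the Riesz estimator inverts. Iterating the bootstrap variance correction carries out the inversion and gives an inexpensive algorithm. Iterating the bootstrap test extrapolates logarithms instead, and succeeds exactly when $F$ has no zero in the open right half-plane.

The results on tests concern the ideal bootstrap, with $n\to\infty$ before $k\to\infty$, and we report no simulations. When leverage is small, the first rounds of prepivoting are accurate, and divergence cannot appear before $k$ is of order $1/h$. We do not know whether Theorem~\ref{thm:add}(iii) extends to all stable designs.

\section*{References}
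{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
B\'aez-Duarte, L. (2005). A sequential Riesz-like criterion for the Riemann hypothesis. \emph{Int. J. Math. Math. Sci.}

Bekas, C., E. Kokiopoulou and Y. Saad (2007). An estimator for the diagonal of a matrix. \emph{Appl. Numer. Math.} 57.

Beran, R. (1988). Prepivoting test statistics: A bootstrap view of asymptotic refinements. \emph{JASA} 83.

Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.

Cameron, A. C., J. B. Gelbach and D. L. Miller (2008). Bootstrap-based improvements for inference with clustered errors. \emph{Rev. Econ. Stat.} 90.

Cattaneo, M. D., M. Jansson and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{JASA} 113.

Cavaliere, G., S. Gon\c calves, M. \O. Nielsen and E. Zanelli (2024). Bootstrap inference in the presence of bias. \emph{JASA} 119.

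Chen, Y. (2026a). Robust variance estimation in linear regression: A projection-geometry perspective. arXiv:2609.01804.

Chen, Y. (2026b). Covariance identification from regression residuals. arXiv:2610.41722.

Cribari-Neto, F., S. L. P. Ferrari and G. M. Cordeiro (2000). Improved heteroscedasticity-consistent covariance matrix estimators. \emph{Biometrika} 87.

Davidson, R. and J. G. MacKinnon (2007). Improving the reliability of bootstrap tests with the fast double bootstrap. \emph{Comput. Stat. Data Anal.} 51.

Djogbenou, A. A., J. G. MacKinnon and M. \O. Nielsen (2019). Asymptotic theory and wild bootstrap inference with clustered errors. \emph{J. Econometrics} 212.

El Karoui, N. and E. Purdom (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \emph{JMLR} 19.

Flajolet, P. and R. Sedgewick (1995). Mellin transforms and asymptotics: Finite differences and Rice's integrals. \emph{Theoret. Comput. Sci.} 144.

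Hall, P. and M. A. Martin (1988). On bootstrap resampling and iteration. \emph{Biometrika} 75.

Hartley, H. O., J. N. K. Rao and G. Kiefer (1969). Variance estimation with one unit per stratum. \emph{JASA} 64.

Jiao, J., Y. Han and T. Weissman (2018). Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

Jing, B. and A. Mikusheva (2026). Variance estimation with multi-way clustering and many regressors. arXiv:2612.28905.

Kline, P., R. Saggio and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88.

Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. \emph{J. Eur. Math. Soc.} 23.

Li, W. (2025). Wild bootstrap inference for linear regressions with many covariates. arXiv:2506.20972.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. \emph{Ann. Statist.} 21.

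Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. \emph{JASA} 65.

Richard, P. (2014). Bootstrap tests in linear models with many regressors. Working Paper 14-06, Universit\'e de Sherbrooke.

Stock, J. H. and M. W. Watson (2008). Heteroskedasticity-robust standard errors for fixed effects panel data regression. \emph{Econometrica} 76.

Widder, D. V. (1941). \emph{The Laplace Transform}. Princeton University Press.

Wu, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. \emph{Ann. Statist.} 14.
\par}

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Preliminary Lemmas}

\begin{prelemma}[Concentration along the chain]\label{pre:conc}
Under Assumption~\ref{A1}, for every $j\ge0$,
\[
\kappa_j^4:=\sup_{\|c\|=1}\E(c'U^{(j)})^4\le3^{j+1}\kappa^4,
\qquad \|S_j-V_{n,j}\|_{L^2}\le4\cdot3^{j/2}\kappa^2\delta_n .
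\]
\end{prelemma}

\begin{proof}
By independence, $\E(c'U)^4\le3(\sum_g\|c_g'U_g\|_{L^4}^2)^2\le3\kappa^4$. Averaging over $\mathcal E_{j+1}$ and applying Minkowski's inequality gives
\[
\E(c'U^{(j+1)})^4\le3\,\E\Big(\sum_g(c_g'[MU^{(j)}]_g)^2\Big)^2
\le3\Big(\sum_g\|c_g\|^2\kappa_j^2\Big)^2=3\kappa_j^4 .
\]
This proves the first bound.

For $A\in\mathcal H$, let $Q_j(A)=U^{(j)\prime}AU^{(j)}$. Since $\mathcal EA\mathcal E=A$,
\[
Q_{j+1}(A)=Q_j(\B A)+\xi_j(A),\qquad
\xi_j(A)=2\sum_{g<g'}U_g^{(j)\prime}[MAM]_{gg'}U_{g'}^{(j)} .
\]
The terms of $\xi_j(A)$ are centered and uncorrelated. This follows from cluster independence if $j=0$, and from the signs in $\mathcal E_j$ if $j\ge1$. For any block $B$, the singular value decomposition and the Cauchy--Schwarz inequality give
\[
\|U_g^{(j)\prime}BU_{g'}^{(j)}\|_{L^2}\le\kappa_j^2\bar N^{1/2}\|B\|_F .
\]
Hence $\|\xi_j(A)\|_{L^2}\le\kappa_j^2(2\bar N)^{1/2}\|A\|_F$. In the same way, $\mathrm{Var}\,Q_0(A)\le\kappa^4\bar N\|A\|_F^2$. Finally,
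\[
S_j=Q_j(R)=Q_0(\B^jR)+\sum_{i<j}\xi_i(\B^{j-1-i}R),
\]
and $\|\B^iR\|_F\le\|R\|_F$. The standard deviation of $S_j$ is therefore at most
\[
\kappa^2\delta_n\Big(1+\sqrt2\sum_{i<j}3^{(i+1)/2}\Big)\le4\cdot3^{j/2}\kappa^2\delta_n .\qedhere
\]
\end{proof}

For a random $\Delta\in\mathcal H$, write $\|\Delta\|_\circ=\|\E\Delta^2\|_{\op}^{1/2}$. For nonrandom $\Delta$ this equals $\|\Delta\|_{\op}$. The next lemma is a block form of the diagonal-dominance bound used by Cattaneo, Jansson and Newey (2018).

\begin{prelemma}[Contraction]\label{pre:contr}
If $\max_g\|H_{gg}\|_{\op}\le h$ with $0<h\le1/2$, then $\|(I-\B)\Delta\|_\circ\le\rho\|\Delta\|_\circ$, where $\rho=h(3-2h)$.
\end{prelemma}

\begin{proof}
Fix $g$ and put $t=1-h$. Let
\[
P_1=(I-tM_{gg})/\sqrt{1-t^2},\qquad P_2=(M_{gg}-tI)/\sqrt{1-t^2}.
\]
Expanding shows that $\Delta_g-M_{gg}\Delta_gM_{gg}=P_1\Delta_gP_1-P_2\Delta_gP_2$. Thus $[(I-\B)\Delta]_g=J\Lambda J'$, where
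\[
J=[P_1,\,P_2,\,(M_{gg'})_{g'\ne g}],\qquad
\Lambda=\mathrm{diag}\big(\Delta_g,-\Delta_g,(-\Delta_{g'})_{g'\ne g}\big).
\]
The eigenvalues of $M_{gg}$ lie in $[t,1]$. The convex function $\{(1-tx)^2+(x-t)^2\}/(1-t^2)$ equals $1-t^2$ at $x=t$. At $x=1$ it equals $2(1-t)/(1+t)$, which is at most $1-t^2$ because $t\ge1/2$. Using idempotence of $M$,
\[
JJ'=P_1^2+P_2^2+M_{gg}-M_{gg}^2\preceq\{1-t^2+h(1-h)\}I=\rho I .
\]
It follows that $\E(J\Lambda J')^2\preceq\rho J(\E\Lambda^2)J'\preceq\rho^2\|\Delta\|_\circ^2I$.
\end{proof}

We use three classical facts from complex analysis.
\begin{enumerate}[(F1)]
\item \emph{Carleman's formula} (Boas, 1954, \S1.2). Let $\psi\not\equiv0$ be holomorphic on $\re z\ge0$, with zeros $r_le^{i\theta_l}$ there. As $r\to\infty$,
\begin{align*}
\sum_{1<r_l<r}\Big(\frac1{r_l}-\frac{r_l}{r^2}\Big)\cos\theta_l
&=\frac1{\pi r}\int_{-\pi/2}^{\pi/2}\log|\psi(re^{i\theta})|\cos\theta\,d\theta\\
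&\quad+\frac1{2\pi}\int_1^r\Big(\frac1{y^2}-\frac1{r^2}\Big)\log|\psi(iy)\psi(-iy)|\,dy+O(1).
\end{align*}
\item \emph{Poisson representation} (Boas, 1954, \S\S6.3--6.5). Let $F$ be entire of exponential type, bounded on the imaginary axis, and zero-free on $\re z>0$. Then for some real $c$ and all $x>0$,
\[
\log|F(x)|=cx+\frac1\pi\int_{\mathbb R}\frac{x\log|F(iy)|}{x^2+y^2}\,dy,
\]
and the integral converges absolutely.
\item \emph{Landau's theorem} (Widder, 1941, Ch.~II, \S5). If $q\ge0$ and $\int_1^\infty t^{-z-1}q(t)\,dt$ has finite abscissa of convergence $x_0$, then it has no holomorphic continuation to a neighborhood of $x_0$.
\end{enumerate}
We also use the N\"orlund--Rice kernel and its partial fraction expansion,
\begin{equation}\label{eq:kernel}
\omega_k(z)=\frac1z\prod_{j=1}^k\Big(1-\frac zj\Big)^{-1}=\sum_{j=0}^k\frac{(-1)^j\binom kj}{z-j}.
\end{equation}

\section{Proof of Lemmas}

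\begin{proof}[Proof of Lemma~\ref{lem:rep}]
For any fixed matrix $A$, $\E[\mathcal EA\mathcal E]=\Pd A$. Therefore
\[
\E[U^{(j+1)}U^{(j+1)\prime}\mid U]=\Pd\big(M\,\E[U^{(j)}U^{(j)\prime}\mid U]\,M\big).
\]
The first claim follows by induction. The second follows from $\E\widehat C=\B\Sigma$.
\end{proof}

\section{Proof of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
\emph{Step 1: Normal limits.} Lemma~\ref{pre:conc} gives $S_j\xrightarrow{p}V_j$ and
\[
\sum_g\E(v_g'U_g^{(j)})^4\le\kappa_j^4\delta_n^2\to0 .
\]
By Lyapunov's theorem, $Z_0\xrightarrow{d}\mathcal N(0,V_0)$. Given $U^{(j)}$, the variable $Z_{j+1}$ is a Rademacher sum with variance $S_{j+1}$, and its largest coefficient is $o_p(1)$ by the display. By the Berry--Esseen inequality, its conditional distribution function converges uniformly, in probability, to that of $\mathcal N(0,V_{j+1})$.

\emph{Step 2: Recursion.} Let $e_{k,j}=\sum_i(-1)^i\binom ki\log V_{j+i}$, so that $e_{k+1,j}=e_{k,j}-e_{k,j+1}$. Put $c_{k,j}=\{\exp(e_{k+1,j})/V_j\}^{1/2}$. We show by induction on $k$ that, for every $j$,
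\begin{equation}\label{eq:ind}
\pi_k(U^{(j)})=\Psi(c_{k,j}|Z_j|)+o_p(1).
\end{equation}
For $k=0$ this holds because $s(U^{(j)})=S_{j+1}$ and $c_{0,j}^2=1/V_{j+1}$.

Suppose it holds for $k$. By Markov's inequality, an $o_p(1)$ term exceeds any fixed $\varepsilon>0$ in absolute value with conditional probability $o_p(1)$. By Step~1 and P\'olya's theorem, the conditional distribution function of $\pi_k(U^{(j+1)})$ given $U^{(j)}$ therefore converges uniformly, in probability, to
\[
t\mapsto\Psi\Big(\Psi^{-1}(t)\big/\big(c_{k,j+1}V_{j+1}^{1/2}\big)\Big).
\]
This function is uniformly continuous on $[0,1]$. Evaluating at $t=\pi_k(U^{(j)})$ gives \eqref{eq:ind} for $k+1$, since $c_{k,j}/(c_{k,j+1}V_{j+1}^{1/2})=c_{k+1,j}$. Taking $j=0$ proves (i).

\emph{Step 3: Small leverage.} The hypothesis of (ii) and $V_0\le\kappa^2$ imply $h\le1/6$. Let
\[
b_l=\sum_j(-1)^j\binom ljV_j=\lim_n v'[(I-\B)^l\Sigma]v .
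\]
Lemma~\ref{pre:contr} gives $|b_l|\le\kappa^2(3h)^l$. The series $F_1(z)=\sum_l(-1)^l\binom zlb_l$ is therefore entire, and $F_1(j)=V_j$ by binomial inversion. Since $|\binom zl|\le\binom{|z|+l-1}l$,
\[
|F_1(z)-V_0|\le\kappa^2\{(1-3h)^{-|z|}-1\}\le\kappa^2(e^{6h|z|}-1)\le V_0/2
\]
for $|z|\le r:=2/(C_0h)$. On this disc $\log(F_1/V_0)$ is holomorphic and bounded by one. For $1\le l\le r/2$, \eqref{eq:kernel} gives
\[
|e_l|=\Big|\frac1{2\pi i}\oint_{|z|=r}\log\{F_1(z)/V_0\}\,\omega_l(z)\,dz\Big|
\le\frac{l!}{(r-l)^l}\le l!\,(C_0h)^l .
\]
The map $x\mapsto2\Phi(-z_\alpha e^{-x/2})$ is $1$-Lipschitz, so taking $l=k+1$ proves (ii).

\emph{Step 4: Variants.} Let $L$ be as in the remark, and let $\epsilon_n=\max_g\|[L-M]_{g\cdot}\|_{\op}$. If resampling uses $L$, the proof of Lemma~\ref{pre:conc} applies with $L'AL$ in place of $MAM$, and the constants gain powers of $\|L\|_{\op}$. Moreover,
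\[
\|\Pd(L\Delta L')-\B\Delta\|_{\op}=O(\epsilon_n)\|\Delta\|_{\op},
\]
so the limits $V_j$ are unchanged. Replacing $M$ by $L$ in the studentizer changes $\sqrt{s(U^{(j)})}$ by at most $\kappa_j\epsilon_n$ in $L^2$. Steps~1 and~2 then apply as written.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
The function $F$ is entire, of exponential type, real on the real axis, and bounded on every right half-plane. It satisfies $F(j)=V_j>0$ for all integers $j\ge0$.

\emph{Step 1: Slow growth of $e_k$ excludes zeros.} Let $s$ be real, and suppose $\sum_{k\ge1}|e_k|k^{-x-1}<\infty$ for all $x>s$. We show that
\begin{equation}\label{eq:newton}
f(z)=\sum_{k\ge0}(-1)^k\binom zke_k
\end{equation}
is a holomorphic logarithm of $F$ on $\re z>s$. In particular, $\vartheta\le s$.

Locally uniformly in $z$,
\begin{equation}\label{eq:gamma}
(-1)^k\binom zk=\frac{\Gamma(k-z)}{\Gamma(-z)\,k!}=O(k^{-\re z-1}).
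\end{equation}
Hence $f$ is holomorphic on $\re z>s$. Fix a positive integer $p>s+1$. Binomial inversion gives $f(j)=\log V_j$ for integers $j\ge p$.

For $\re w\ge0$, Cauchy's estimate for $(1+t)^w$ on the unit disc gives $|\binom wl|\le2^{\re w}e^{\pi|\operatorname{Im}w|/2}$. For $k\ge p$ we have $\binom zk=\binom zp\binom{z-p}{k-p}\big/\binom kp$, and $\sum_{k\ge p}|e_k|/\binom kp<\infty$. Thus, for $\re z\ge p$,
\[
|f(z)|\le C(1+|z|)^p\,2^{\re z}e^{\pi|\operatorname{Im}z|/2}\le C'e^{2|z|},
\]
because $(\log2)^2+\pi^2/4<4$. By Cauchy's estimate, $\psi=F'-f'F$ is $O(e^{2|z|})$ on $\re z\ge p+1$.

The function $Fe^{-f}$ is real on $[p,\infty)$ and equals one at each integer there. Its derivative is $\psi e^{-f}$. By Rolle's theorem, $\psi$ has a zero in every interval $(j,j+1)$ with $j\ge p$.

Suppose $\psi\not\equiv0$, and apply (F1) to $\psi(\cdot+p+1)$. All terms on the left are nonnegative, and the real zeros contribute at least $\log r-O(1)$. The right side is at most $(2/\pi)\log r+O(1)$. This is a contradiction, so $\psi\equiv0$ and $F=e^f$ on $\re z>s$.

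\emph{Step 2: A zero-free half-plane bounds $e_k$.} Let $s>\vartheta$ be a non-integer, and choose $s_0\in(\vartheta,s)$. On $\re z>s_0$, the function $F$ has a holomorphic logarithm $f$ that is real on the real axis. Its real part is bounded above. The Borel--Carath\'eodory inequality, transferred from the disc to the half-plane, gives $|f(z)|\le C(1+|z|)^2$ for $\re z\ge s$.

For $k\ge3$, we have $\omega_k(z)=O(|z|^{-4})$ at infinity. Closing the contour to the right gives
\[
e_k=\sum_{0\le j<s}(-1)^j\binom kj\log V_j-\frac1{2\pi i}\int_{s-i\infty}^{s+i\infty}f(z)\omega_k(z)\,dz .
\]
The sum is $O(k^s)$. Each factor of $|\omega_k(s+iy)|$ is largest at $y=0$. Keeping the decay of the first four factors gives $|\omega_k(s+iy)|\le C(1+|y|)^{-4}|\omega_k(s)|$, with $C$ free of $k$. Finally,
\[
\omega_k(s)=\frac{k!\,\Gamma(1-s)}{s\,\Gamma(k+1-s)}=O(k^s).
\]
Hence $e_k=O(k^s)$. Steps~1 and~2 together prove (iii).

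\emph{Step 3: Convergence when $\vartheta\le0$.} Let $w(y)=\log(|F(iy)|/V_0)$. By (F2),
\[
\log(V_j/V_0)=cj+\frac1\pi\int_{\mathbb R}w(y)\re\frac1{j+iy}\,dy
\]
for $j\ge1$. The identity also holds for $j=0$, where both sides vanish. For $k\ge2$, differencing removes the linear term, and \eqref{eq:kernel} gives
\[
e_k=\frac1\pi\re\int_{\mathbb R}\frac{w(y)}{iy}\prod_{j=1}^k\Big(1+\frac{iy}j\Big)^{-1}dy .
\]
The integrand is dominated by $|w(y)|/(|y|\sqrt{1+y^2})$. This is integrable, by (F2) and because $w(y)=O(|y|)$ near zero. Gauss's product formula gives $k^{iy}\prod_{j\le k}(1+iy/j)^{-1}\to\Gamma(1+iy)$. By dominated convergence,
\[
e_k=\frac1\pi\re\int_{\mathbb R}\frac{w(y)}{iy}\,\Gamma(1+iy)\,e^{-iy\log k}\,dy+o(1).
\]
The Riemann--Lebesgue lemma now gives $e_k\to0$, so $\alpha_k\to\alpha$.

If instead $\vartheta>0$, Step~1 with $s=0$ shows that $(e_k)$ is unbounded. Then $0$ or $1$ is a limit point of $(\alpha_k)$. This proves (i) and the first claim of (ii).

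\emph{Step 4: Oscillation.} Let $0<\vartheta<\infty$ and $F(\vartheta)\ne0$. Suppose $(e_k)$ is bounded on one side. Then $q_k=C\pm e_k\ge0$ for all $k$, for a constant $C$ and a fixed choice of sign. By Steps~1 and~2, $\sum_{k\ge1}q_kk^{-x-1}$ converges for $x>\vartheta$ and diverges for $0<x<\vartheta$.

Fix an integer $p>\vartheta$, and let $q(t)=e^{-t}\sum_{k\ge p}q_kt^k/k!\ge0$. Recall that $\sum_{k\ge0}(-1)^k\binom zk=0$ for $\re z>0$. For $\vartheta<\re z<p$, \eqref{eq:newton} and \eqref{eq:gamma} therefore give
\begin{equation}\label{eq:mellin}
\int_0^\infty t^{-z-1}q(t)\,dt=\sum_{k\ge p}q_k\frac{\Gamma(k-z)}{k!}
=\Gamma(-z)\Big\{\pm f(z)-\sum_{k<p}(-1)^k\binom zkq_k\Big\}.
\end{equation}
The integral over $(0,1)$ is holomorphic on $\re z<p$. By Tonelli's theorem, the integral over $(1,\infty)$ has abscissa of convergence $\vartheta$.

Because $F(\vartheta)\ne0$, the logarithm $f$ continues holomorphically to a neighborhood of $\vartheta$. If $\vartheta$ is an integer, the term in braces vanishes there by binomial inversion, which cancels the pole of $\Gamma(-z)$. The right side of \eqref{eq:mellin} is thus holomorphic near $\vartheta$, contradicting (F3). Hence $(e_k)$ is unbounded on both sides, which completes (ii).
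\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Let
\[
\varphi_K(\lambda)=\sum_{k=0}^{K-1}(1-\lambda)^k=\sum_{j=1}^K(-1)^{j+1}\binom Kj\lambda^{j-1}.
\]
For $\lambda\in(0,1]$, this increases to $1/\lambda$ as $K\to\infty$. In Algorithm~1, $\Delta_{k+1}=(I-\B)\Delta_k-\Xi_k$, where $\Xi_k$ has mean zero given the data and all earlier draws. Solving the recursion gives
\begin{equation}\label{eq:mart}
\widetilde V^{(K,m)}=\langle\varphi_K(\B)R,\widehat C\rangle-\sum_{k=0}^{K-2}\langle\varphi_{K-1-k}(\B)R,\Xi_k\rangle .
\end{equation}

\emph{(i)} By Lemma~\ref{lem:rep} and \eqref{eq:mart}, both conditional means equal $\langle\varphi_K(\B)R,\widehat C\rangle$. If $R\in\mathrm{range}(\B)$, then $\varphi_K(\B)R\to\B^+R$.

\emph{(ii)} The probability limit follows from $S_j\xrightarrow{p}V_j$. By Lemma~\ref{lem:rep},
\[
V-\E\widehat V^{(K)}=\langle(I-\B)^KR,\Sigma\rangle .
\]
In a $\lambda_0$-stable design this is at most $(1-\lambda_0)^K\|R\|_F\,\kappa^2\sqrt n$ in absolute value. Applying Lemma~\ref{pre:conc} to each term of \eqref{eq:chain} bounds the standard deviation by $4(1+\sqrt3)^K\kappa^2\delta_n$.

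\emph{(iii)} By Lemma~\ref{pre:contr}, all eigenvalues of $\B$ are at least $1-\rho$, so the Riesz estimator exists. Let $a_k=\|\Delta_k\|_\circ$. For unit $c$, Lemma~\ref{pre:conc} gives $\E[(c'\widehat U_g)^2\|\widehat U_g\|^2]\le3\bar N\kappa^4$. Hence $a_0^2\le3\bar N\kappa^4$.

Let $p$ and $q$ be the $g$th blocks of $M\Delta_k\zeta$ and $M\zeta$ for one Gaussian draw $\zeta$. Then
\[
\{(pq'+qp')/2\}^2\preceq\big(\|q\|^2pp'+\|p\|^2qq'\big)/2 .
\]
Given $\Delta_k$, these vectors are centered and jointly Gaussian, with covariances $[M\Delta_k^2M]_{gg}$ and $M_{gg}$. Centered jointly Gaussian scalars satisfy $\E x^2y^2\le3\,\E x^2\,\E y^2$. Applying this conditionally and then averaging over $\Delta_k$ bounds the expectation of the display by $3\bar Na_k^2I$. Centering and averaging over $m$ draws gives $\|\Xi_k\|_\circ^2\le3\bar Na_k^2/m$.

The cross terms between $(I-\B)\Delta_k$ and $\Xi_k$ have mean zero. By Lemma~\ref{pre:contr} and the choice of $m$,
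\[
a_{k+1}^2\le\Big(\rho^2+\frac{3\bar N}m\Big)a_k^2\le\frac{1+\rho^2}2\,a_k^2,
\qquad\text{so}\qquad \sum_ka_k^2\le\frac{6\bar N\kappa^4}{1-\rho^2}.
\]

Let $A=\varphi_j(\B)R$. Since $\lambda\varphi_j(\lambda)^2\le1/\lambda$, we have $\|MAM\|_F^2=\langle A,\B A\rangle\le\|D^\star\|_F^2$. The variable $\langle A,\Xi_k\rangle$ is an average of $m$ conditionally independent centered copies of $\zeta'MAM\Delta_k\zeta$. Therefore
\[
\E\langle A,\Xi_k\rangle^2\le\frac2m\E\|MAM\Delta_k\|_F^2\le\frac2m\,a_k^2\|D^\star\|_F^2 .
\]
The terms of the sum in \eqref{eq:mart} are martingale differences. Adding their variances gives the first term of the bound.

The remaining error is
\[
\VR-\langle\varphi_K(\B)R,\widehat C\rangle=\sum_{k\ge K}v'[(I-\B)^k\widehat C]v .
\]
Since $\|v'\Delta v\|_{L^2}\le\|\Delta\|_\circ$, its $L^2$ norm is at most $a_0\rho^K/(1-\rho)$. It depends only on the data, so it is orthogonal to the martingale. This gives the second term.
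\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $M_W$ be the residual-maker of $W$, and let $\B_W\Delta=\Pd(M_W\Delta M_W)$. Since $M=M_W-vv'$,
\begin{equation}\label{eq:BW}
\|\B\Delta-\B_W\Delta\|_{\op}\le3\max_g\|v_g\|\,\|\Delta\|_{\op}.
\end{equation}

\emph{Step 1: Design 1.} For a nonrandom unit vector $c$, rotation invariance gives
\[
M_Wc=Bc+\sqrt{B(1-B)}\,\xi,
\]
where $B\sim\mathrm{Beta}(\frac{n-\ell}2,\frac\ell2)$ and $\xi$ is uniform on the unit sphere of $c^\perp$. Let $\Delta\in\{I,\Sigma\}$. By concentration on the sphere, each of $|B-\lambda|$, $|c'\Delta\xi|$, $|\xi'\Delta\xi-\tr(\Delta)/n|$ and $\|\xi\|_\infty$ exceeds a fixed $\varepsilon>0$ with probability exponentially small in $n$, uniformly in $c$. The Borel--Cantelli lemma gives, almost surely,
\begin{equation}\label{eq:haar}
c'M_W\Delta M_Wc=\lambda^2c'\Delta c+\lambda(1-\lambda)\tr(\Delta)/n+o(1),
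\end{equation}
uniformly over any nonrandom family of $O(n^2)$ unit vectors.

Take first $c=x/\|x\|$, so that $v=\pm M_Wc/\sqrt B$. Then $\max_g\|v_g\|\to0$, and
\[
V_{n,0}\to\bar V(\lambda\tau+1-\lambda)>0 .
\]
This gives the formula for $d$. Next take for $c$ the coordinate vectors and their normalized pairwise sums. Since $\bar N$ is bounded, \eqref{eq:haar} and \eqref{eq:BW} yield, with $\bar\Sigma=\bar VI$,
\begin{equation}\label{eq:eig}
\B\bar\Sigma=\eta\bar\Sigma+o(1),\qquad
\B(\Sigma-\bar\Sigma)=\eta\lambda(\Sigma-\bar\Sigma)+o(1)
\end{equation}
in operator norm.

\emph{Step 2: Design 2.} On each unit's vector of variances, $\B_W$ acts as $(1-2/T)I+T^{-2}\mathbf 1\mathbf 1'$. Its eigenvalue is $1-1/T=\eta$ on constant vectors, and $1-2/T=\eta\lambda$ on vectors that sum to zero. By \eqref{eq:BW}, \eqref{eq:eig} holds again.

\emph{Step 3: Zeros.} In both designs $\delta_n^2\le\bar N\max_g\|v_g\|^2\to0$. Since $\B$ does not increase the operator norm, iterating \eqref{eq:eig} gives
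\[
V_{n,j}=v'(\B^j\Sigma)v\to\eta^j\bar V+(\eta\lambda)^j(V_0-\bar V).
\]
This limit is positive because $d>0$. Assumptions~\ref{A2}--\ref{A4} and \eqref{eq:two} follow.

If $d=1$, then $F$ has no zeros. Otherwise its zeros lie on the vertical line with real part
\[
\vartheta=\frac{\log|d-1|}{\log(1/\lambda)} .
\]
Since $d>0$, we have $\vartheta\le0$ exactly when $d\le2$. If $d>2$, then $F(\vartheta)=2\bar V\eta^\vartheta\ne0$. Parts (i) and (ii) now follow from Theorem~\ref{thm:zeros}.

For (iii), write $b=d-1$. Then
\[
\exp(e_2)=\frac{(1+b)(1+b\lambda^2)}{(1+b\lambda)^2}
=1+\frac{b(1-\lambda)^2}{(1+b\lambda)^2}\le\frac{(1+\lambda)^2}{4\lambda},
\]
because $(1+b\lambda)^2\ge4b\lambda$. Theorem~\ref{thm:size}(i) completes the proof.
\end{proof}

\end{document}
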